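# On the exact correction of indirect confounding

Claude

*Autonomous unpublished manuscript*

## Summary

A dependence in a stepwise generating process can be distorted by unobserved variables even when no response shares an unobserved cause with any of its parents. Wermuth and Cox derived corrections for this indirect confounding in linear systems and left other relations open. We ask for which relations the absence of direct confounding always permits an exact correction, the graph being known.

For finite-valued variables in an acyclic graph, let the contributions of observed and unobserved causes be combined by an associative rule with a neutral element. We prove that correction is possible, in every graph without direct confounding and at every strictly positive distribution, if and only if no change made under the rule can be undone. The correction is then an explicit recursion. For binary responses with a predictor additive in the observed and unobserved parts, the only such link functions are $\log p$ and $\log(1-p)$; the identity, logit and probit links fail. For event times with bounded additive hazards, absence of direct confounding is sufficient even with feedback. None of the positive results requires generic parameter values.

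*Key words:* Additive hazards, bow-free graphs, global identification, link functions, monoids, noisy-OR, parameter equivalence, triangular systems

## 1 Introduction

Suppose that $Y_d,\ldots,Y_1$ are generated in this order. Each $Y_i$ depends on some earlier variables, its parents $\mathrm{par}(i)$, and on some unobserved background variables, $U_{(i)}$. We write $U$ for all background variables and take them to be mutually independent. An unobserved generating process among them is covered by passing to its independent disturbances.

The graph of the system has an arrow from each parent to its offspring. It has a dashed line between two nodes that may share a background variable. The *generating dependence* of $Y_i$ is

$$q_i(y\mid x)=\mathrm E\{\mathrm{pr}(Y_i=y\mid Y_{\mathrm{par}(i)}=x,\,U_{(i)})\},\tag{1}$$

where the expectation is over the marginal distribution of $U$. It is the distribution of $Y_i$ when the parents are set to $x$.

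An arrow and a dashed line for the same pair form a double edge, which represents direct confounding. If there is no double edge, then

$$U_{(i)}\ \text{is independent of}\ (U_{(j)}:j\in\mathrm{par}(i))\quad\text{for every } i.\tag{2}$$

In their paper *On indirect confounding*, Wermuth and Cox show that regression coefficients can be badly distorted in spite of (2). They derive corrections for linear systems, and close by noting that none were available for other relations.

It is not evident that (2) is enough in any useful class of systems. Consider the graph

$$1\leftarrow2\leftarrow4,\qquad 1\leftarrow 3,\qquad 1\;\text{- - -}\;4\;\text{- - -}\;3\;\text{- - -}\;2,\tag{3}$$

which is their first illustration with one dashed line added. It has no double edge. Nevertheless, if the relations are unrestricted, $q_1$ is not determined by the observed distribution, because the four nodes form a hedge (Shpitser and Pearl, 2006).

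Linearity does not remove the difficulty entirely. Take

$$Y_1=\alpha Y_2+\gamma Y_3+\eta_1,\quad Y_2=3Y_4+\eta_2,\quad Y_3=\eta_3,\quad Y_4=\eta_4,$$

with Gaussian residuals of unit variance and $\mathrm{cov}(\eta_2,\eta_3)=\mathrm{cov}(\eta_3,\eta_4)=1/2$. Then $Y_2-2Y_3$ is independent of $(\eta_2,\eta_3)$. A multiple of it can be moved into $\eta_1$, changing $\alpha$ and $\gamma$ but not the distribution. In general, linear coefficients are recoverable under (2) for almost all parameter values (Brito and Pearl, 2002), but not for all (Drton, Foygel and Sullivant, 2011).

We show that several familiar nonlinear relations behave better than linear ones. They include multiplicative risks, maxima of ordinal contributions, sums of counts with a top category, and additive hazards. The dependence on the observed parents may contain arbitrary interactions, and the background variables may have any distribution.

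**Graphical criterion.** *Exact recovery of generating dependences.* Consider either acyclic systems with irreversible finite rules, defined in Section 2, and strictly positive distributions, or systems of event times with bounded additive hazards. All generating dependences are recoverable in every such system over a graph if and only if the graph has no double edge.

We also prove that no other finite rule, and no binary link other than the two logarithmic ones, has this property.

Section 2 fixes the notation. Section 3 derives the corrections and proves the criterion, and Section 4 proves the two converse results. Section 5 describes related work and the limits of the results. An appendix works through a numerical case of effect reversal in graph (3).

## 2 Notation and preliminary results

### 2.1 Systems generated by a combination rule

A *rule* is a finite set $M$ with at least two elements, an associative operation $\circ$ and a neutral element $e$; that is, a finite monoid. We replace the linear equation of node $i$ by

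$$Y_i=T_i\circ Z_i.\tag{4}$$

The residual $Z_i$ is a function of $U_{(i)}$, which may include variables private to node $i$. Given $U$ and $Y_{i+1},\ldots,Y_d$, the contribution $T_i$ has a distribution $a_i(x)$ that depends only on the value $x$ of the parents. The functions $a_i$ are unrestricted. Rules may differ between nodes.

Write $y\preceq z$ if $z=t\circ y$ for some $t$. We call the rule *irreversible* if $\preceq$ is a partial order, so that a change made by one contribution cannot be undone by another. In algebra such monoids are called $\mathcal L$-trivial. Examples are:

- multiplication on $\{0,1\}$, which gives $\mathrm{pr}(Y_i=1\mid x,u)=f(x)h(u)$;
- the maximum on ordered categories, which includes the noisy-OR;
- the sum $\min(t+z,k)$ on $\{0,\ldots,k\}$;
- the union of subsets of a finite set.

Addition modulo $k$ is reversible. So is the rule, on three or more elements, in which $T$ overrides $Z$ whenever $T\ne e$.

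Let $[y]$ be the point mass at $y$. Signed measures on $M$ are multiplied by convolution, so that $[t][z]=[t\circ z]$, and the total mass of a product is the product of the total masses. Let $L_a$ be the matrix of left multiplication by $a$. If $\pi_i$ is the distribution of $Z_i$, then (1) reads

$$q_i(x)=a_i(x)\pi_i.\tag{5}$$

**Lemma 1.** *For an irreversible rule, $s\circ t=e$ implies $s=t=e$. Every nonnegative measure $a$ with $a(e)>0$ has a two-sided inverse. The signed measure $a^{-1}[y]$ vanishes outside $\{z:y\preceq z\}$ and is positive at $y$.*

*Proof.* If $s\circ t=e$, then $t\preceq e\preceq t$, so $t=e$ and $s=e$. The matrix $L_a$ is triangular with respect to $\preceq$. Its diagonal elements are $a\{t:t\circ y=y\}\ge a(e)>0$. Its inverse is therefore triangular with positive diagonal. For $b=L_a^{-1}[e]$ we have $ab=[e]$, hence $L_b=L_a^{-1}$ and $ba=[e]$. ∎

When the inverses exist, $q_i(x)q_i(x')^{-1}=a_i(x)a_i(x')^{-1}$. This ratio carries the distribution of $Y_i$ at $x'$ into that at $x$, for every fixed value of the background variables. Thus $q_i$ also gives the dependence conditional on $U$. For multiplicative risks it gives the conditional relative risk.

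### 2.2 Inverting a triangular system

More generally, let $Z_i$ have the same finite range as $Y_i$. Given all residuals and the earlier responses, let $Y_i$ have distribution $K_i^x(\cdot\mid Z_i)$, where each stochastic matrix $K_i^x$ is invertible. The transition matrix $\mathbf K$ from $Z$ to $Y$ and its inverse are

$$\mathbf K(y\mid z)=\prod_iK_i^{y_{\mathrm{par}(i)}}(y_i\mid z_i),\qquad 
\mathbf K^{-1}(z\mid y)=\prod_i\big(K_i^{y_{\mathrm{par}(i)}}\big)^{-1}(z_i\mid y_i).\tag{6}$$

To check this, form $\mathbf K^{-1}\mathbf K$ and sum over $y_1$, then $y_2$, and so on. Each sum produces an identity matrix. We shall also use the fact that the columns of $(K_i^x)^{-1}$ sum to one.

## 3 Corrections in the absence of direct confounding

### 3.1 The correction for categorical variables

Let all rules be irreversible and the distribution of $Y$ strictly positive. Since $\mathrm{pr}(Y_i=e,Y_{\mathrm{par}(i)}=x)>0$, Lemma 1 shows that $a_i(x)$ and $\pi_i$ have positive mass at $e$. Both are therefore invertible, and so is $q_i(x)$.

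The regression of $Y_i$ on all earlier variables is

$$q_i(x)\,\pi_i^{-1}\,\mathrm E([Z_i]\mid Y_{i+1},\ldots,Y_d).$$

The factor to the right of $q_i(x)$ is the amount of confounding. To remove it, define the measure-valued residual

$$R_i=q_i(Y_{\mathrm{par}(i)})^{-1}[Y_i].$$

Fix $i$ and put $p=\mathrm{par}(i)$. For values $x,z$ of $Y_p$, let

$$R_p(z)=\prod_{j\in p}R_j(z_j),\qquad c(z)=\mathrm E\,R_p(z),\qquad W(x,z)=\mathrm E\{1(Y_p=x)\,R_p(z)\,[Y_i]\}.$$

These involve only the observed distribution and the generating dependences of the parents. Values of $Y_p$ are ordered coordinatewise, and an empty product equals one.

**Theorem 1.** *Consider systems (4) over an acyclic graph, with irreversible rules and a strictly positive observed distribution.*

*(a) If there is no double edge, the generating dependences are given, for $i=d,\ldots,1$ and for increasing $z$, by*

$$q_i(z)^{-1}=\Big\{c(z)[e]-\sum_{x\prec z}q_i(x)^{-1}W(x,z)\Big\}\,W(z,z)^{-1}.\tag{7}$$

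*Every inverse in (7) exists.*

*(b) If there is a double edge, there are two such systems with the same observed distribution and different generating dependences.*

*Proof.* (a) By (4) and (5),

$$\mathrm E(R_j\mid U,Y_{j+1},\ldots,Y_d)=\pi_j^{-1}[Z_j].$$

Apply this successively to the members of a set $A$ of nodes, beginning with the smallest index. It gives

$$\mathrm E\bigotimes_{j\in A}R_j=\mathrm E\bigotimes_{j\in A}\pi_j^{-1}[Z_j].\tag{8}$$

By (2), $Z_i$ is independent of $Z_p$, and $\mathrm E(\pi_i^{-1}[Z_i])=[e]$. Hence $\mathrm E\{R_p(z)R_i\}=c(z)[e]$, which is

$$\sum_xq_i(x)^{-1}W(x,z)=c(z)[e].\tag{9}$$

By Lemma 1, $R_p(z)=0$ unless $Y_p\preceq z$, and $R_p(z)>0$ when $Y_p=z$. This holds whatever the values of the other variables. Thus $W(x,z)=0$ unless $x\preceq z$, and $W(z,z)$ is a strictly positive measure. It is invertible by Lemma 1, and (9) yields (7).

(b) Let the double edge have its arrow from $j$ to $i$. At all nodes other than $i$, take $T=e$ and independent uniform residuals. Let $f(\cdot\mid y_j)$ be a positive conditional distribution that varies with $y_j$.

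In one system put $Z_i=e$ and draw $T_i$ from $f(\cdot\mid Y_j)$. In the other put $T_i=e$ and draw $Z_i$ from $f(\cdot\mid Z_j)$, with $Z_j$ as the shared background variable. The observed distributions agree, but $q_i$ depends on $y_j$ only in the first system. ∎

Formula (7) does not use the dashed lines. One needs to know that direct confounding is absent, but not where the background variables act.

### 3.2 Parameter equivalence

Let $\Theta$ be the set of pairs $(q,\omega)$ with the following properties. Each $q_i(x)$ is a strictly positive distribution. The signed measure $\omega$ on the joint range has total mass one, and its margin on $(i,\mathrm{par}(i))$ is the product of $[e]$ and its margin on $\mathrm{par}(i)$. Finally,

$$P(y)=\sum_z\omega(z)\prod_i\big(q_i(y_{\mathrm{par}(i)})[z_i]\big)(y_i)\tag{10}$$

is strictly positive.

**Corollary.** *For irreversible rules and an acyclic graph, (10) maps $\Theta$ one-to-one onto an open set of positive distributions, with a smooth rational inverse. This set contains all distributions in Theorem 1(a).*

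*Proof.* By (6), equation (10) is equivalent to $\omega=\mathrm E_P\bigotimes_iR_i$. Each $R_i$ has mass one, so the constraints on $\omega$ are exactly (9). They have the unique solution (7), which proves injectivity.

A system in Theorem 1(a) satisfies (9). Its $q_i(x)$ is positive, since every value of $Y_i$ occurs together with $x$. It therefore gives a point of $\Theta$.

Near any $P$ in the image, (7) remains defined and smooth, and its solution remains positive. Taking total masses in (9) gives a nonsingular triangular system for the masses of the $q_i(x)^{-1}$. Since $c(z)$ is the total mass of $\sum_xW(x,z)$, its solution is identically one. Thus the image is open. ∎

Substitute the relative frequencies of a random sample in (7). With probability tending to one, the resulting estimate exists and reproduces these frequencies, so that it maximizes the likelihood over $\Theta$. By the delta method it is root-$n$ consistent and asymptotically normal at every system in Theorem 1(a).

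### 3.3 The correction for event times

Now let $Y_i\in(0,\tau]\cup\{\infty\}$ be the time of an event, where $\infty$ means no event during follow-up. The arrows may form directed cycles, including cycles of length two, but no node is its own parent. The history of node $j$ before time $s$ is $X_j(s)=Y_j$ if $Y_j<s$, and $X_j(s)=\infty$ otherwise. Put $I_i(s)=1(Y_i\ge s)$.

Assume that no two events occur simultaneously and that, given $U$ and the past, event $i$ has intensity

$$I_i(s)\big\{\alpha_i(s,X_{\mathrm{par}(i)}(s))+\beta_i(s,U_{(i)})\big\}.\tag{11}$$

The functions $\alpha_i$ and $\beta_i$ are bounded and measurable, and otherwise unspecified. Moving a bounded function of time from $\beta_i$ to $\alpha_i$, we arrange that

$$\mathrm E\exp\Big(-\int_0^s\beta_i(u,U_{(i)})\,du\Big)=1\quad\text{for all } s.$$

Then $\alpha_i$ is the hazard of the generating dependence, and its contrasts are hazard differences given $U$. We abbreviate $\alpha_i(s,X_{\mathrm{par}(i)}(s))$ to $\alpha_i(s)$, and define

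$$A_i(t)=\int_0^t\alpha_i(s)\,ds,\qquad R_i(t)=1(Y_i>t)\,e^{A_i(t)}.$$

**Theorem 2.** *Consider systems (11) over a graph that may contain directed cycles.*

*(a) If there is no double edge, then for every $i$ and all $0\le t_j\le s\le\tau$,*

$$\mathrm E\Big[\{R_i(s)-1\}\prod_{j\in\mathrm{par}(i)}R_j(t_j)\Big]=0.\tag{12}$$

*These equations determine the generating hazards. Any bounded measurable solution $(\alpha_i')$, with the same arguments, satisfies $I_i(s)\alpha_i'(s)=I_i(s)\alpha_i(s)$ almost surely, for almost all $s$.*

*(b) If there is a double edge, there are two such systems with the same observed distribution and different generating hazards.*

*Proof.* (a) The process $R_k(t)\exp(\int_0^t\beta_k)$ is a bounded martingale of finite variation, in the filtration that contains $U$ from the start. These martingales have no common jumps, so products of stopped versions are martingales. For any set $A$ of nodes, therefore,

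$$\mathrm E\Big\{\prod_{k\in A}R_k(t_k)\,\Big|\,U\Big\}=\prod_{k\in A}\exp\Big(-\int_0^{t_k}\beta_k\Big).$$

Together with (2) and the normalization, this gives (12).

For uniqueness we first rewrite (12) as an identity of measures. Fix $i$ and put $p=\mathrm{par}(i)$. Let $\ell_i(s)$ be the intensity of event $i$ given only the observed past. By the innovation theorem (Andersen et al., 1993), it is the conditional expectation of (11) given that past. It is thus bounded, and vanishes when $I_i(s)=0$.

In the observed filtration, $R_i$ has drift $h_i(s)=e^{A_i(s)}\{I_i(s)\alpha_i(s)-\ell_i(s)\}$. Differentiating (12) in $s$ gives

$$\mathrm E\Big\{h_i(s)\prod_{j\in p}R_j(t_j)\Big\}=0\qquad(0\le t_j<s).$$

For almost every $s$ this holds for all rational $t_j$, and then for all $t_j$ by right-continuity.

Fix such an $s$. On $(0,s)\cup\{\infty\}$ define the random signed measure

$$\rho_j=e^{A_j(Y_j\wedge s)}[X_j(s)]-1(u<Y_j\wedge s)\,\alpha_j(u)e^{A_j(u)}\,du.\tag{13}$$

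For $t<s$, it gives mass $R_j(t)$ to the points above $t$. Upper orthants determine a finite signed measure, so with $\rho=\bigotimes_{j\in p}\rho_j$ we obtain $\mathrm E\{h_i(s)\rho\}=0$.

The same argument applies to a second solution, whose quantities we mark with primes. Put $\varphi=\alpha_i(s,\cdot)-\alpha_i'(s,\cdot)$. Subtracting, and omitting the argument $s$,

$$\mathrm E\{I_ie^{A_i}\varphi(X_p)\rho\}=\mathrm E\{(I_i\alpha_i'-\ell_i)(e^{A_i'}\rho'-e^{A_i}\rho)\}.\tag{14}$$

Let $D(s)=\sum_k\mathrm E\{I_k(s)|\alpha_k(s)-\alpha_k'(s)|\}$. Below, $C$ denotes constants that do not depend on $s$. By (13), the total variation of $\rho_j-\rho_j'$ is at most $C\int_0^sI_j|\alpha_j-\alpha_j'|$. When $I_i(s)=1$, the corresponding bound with index $i$ holds for $|e^{A_i}-e^{A_i'}|$. The right side of (14) thus has total variation at most $C\int_0^sD$.

To bound the left side from below, use the norm

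$$\|\nu\|_\lambda=\int\exp\Big\{\lambda\sum_j(x_j\wedge s)\Big\}\,d|\nu|(x).$$

Let $\kappa$ bound all $|\alpha_j|$, and take $\lambda>\kappa$. The atom in (13) has norm

$$b_j=\exp\{A_j(Y_j\wedge s)+\lambda(Y_j\wedge s)\}.$$

Since $A_j(u)\le A_j(y)+\kappa(y-u)$ for $u<y$, the continuous part has norm at most $b_j\kappa/(\lambda-\kappa)$.

Expand the product $\rho$ on the left of (14). The term made up entirely of atoms is $\varphi$ times a nonnegative measure. Its norm is therefore exactly

$$Q=\mathrm E\Big\{I_ie^{A_i}|\varphi(X_p)|\prod_{j\in p}b_j\Big\}.$$

The other terms together have norm at most $[\{1+\kappa/(\lambda-\kappa)\}^{|p|}-1]Q$. Fix $\lambda$ so large that this is at most $Q/2$. The left side of (14) then has norm at least $Q/2$.

The norm is equivalent to total variation, and $e^{A_i}\prod b_j$ is bounded away from zero, both uniformly in $s\le\tau$. Hence $\mathrm E\{I_i|\varphi(X_p)|\}\le C\int_0^sD$. Summing over $i$ gives $D(s)\le C\int_0^sD$ for almost all $s$. Gronwall's inequality gives $D=0$ almost everywhere.

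(b) Let the double edge have its arrow from $j$ to $i$, and let the shared variable $V$ be uniform on $\{1,2\}$. Give event $j$ hazard $V$ on $(0,\tau/2]$, give event $i$ hazard $V$ on $(\tau/2,\tau]$, and set all other hazards to zero. No generating hazard then depends on a parent.

The observed hazard of $j$ is a function of time alone. That of $i$ is a bounded function of time and $X_j$, which varies with $X_j$. Using these observed hazards as the functions $\alpha$, with $\beta=0$, gives a second system with the same distribution. ∎

### 3.4 An illustration with relative risks

For multiplication on $\{0,1\}$, the neutral element is $1$. Write $q_i(x)$ now for the risk of $Y_i=1$. The mass at $1$ is multiplicative under convolution, so (9) becomes

$$\mathrm E\Big[\Big\{\frac{Y_i}{q_i(Y_{\mathrm{par}(i)})}-1\Big\}\prod_{j\in A}\frac{Y_j}{q_j(Y_{\mathrm{par}(j)})}\Big]=0\qquad\text{for all }A\subseteq\mathrm{par}(i).$$

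In graph (3) we get $q_2(y_4)=\mathrm{pr}(Y_2=1\mid y_4)$, and then

$$q_1(1,y_3)=\frac{\mathrm E\{Y_1Y_2/q_2(Y_4)\mid y_3\}}{\mathrm E\{Y_2/q_2(Y_4)\mid y_3\}},\qquad
q_1(0,y_3)=\frac{\mathrm E\{Y_1(1-Y_2)\mid y_3\}}{1-\mathrm E(Y_1Y_2\mid y_3)/q_1(1,y_3)}.\tag{15}$$

These formulae hold for every multiplicative system with a positive distribution, in the graph for which both the unrestricted and the linear approach can fail.

## 4 Relations that do not always permit a correction

Call a class of systems *correctable* if it has the following property. Whenever two of its members, over the same acyclic graph without double edges, have the same strictly positive distribution, they have the same generating dependences.

We consider two kinds of class. In the first, all variables follow one rule $M$. In the second, all variables are binary and

$$\mathrm{pr}(Y_i=1\mid U,Y_{i+1},\ldots,Y_d)=g\{a_i(Y_{\mathrm{par}(i)})+b_i(U_{(i)})\}.\tag{16}$$

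Here $g$ is a fixed continuous, strictly increasing map of an open interval onto $(0,1)$. The real functions $a_i$ and $b_i$ are arbitrary, subject to their sum lying in that interval.

**Theorem 3.** *The class of systems with a given finite rule is correctable if and only if the rule is irreversible.*

**Theorem 4.** *The class (16) is correctable if and only if $\log g$ or $\log(1-g)$ is affine.*

In every other case we construct two indistinguishable systems in which a response depends on its parents in one and not at all in the other.

### 4.1 Generating a spurious dependence

Take nodes $w,v,o,i$ and a set $J$ of $m$ further nodes, with arrows

$$w\to v\to j\to i\quad(j\in J),\qquad o\to i.$$

We describe the mechanisms by invertible matrices, as in Section 2.2. For a rule these have the form $L_a$. For (16) the residual is binary, and $b$ may depend on the residual and on a private background variable, which is integrated out.

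All nodes in $J$ use the same matrices $K^x$, where $x$ is the value of $Y_v$. If $\mu$ is the distribution of $(Y_v,Z_J)$, define the square matrix

$$B(\mu)(z,y)=\mathrm E\Big\{1(Y_J=y)\prod_{j\in J}(K^{Y_v})^{-1}(z_j\mid y_j)\Big\}.$$

It is linear in $\mu$, and we use it also for unnormalized $\mu$. Suppose that $\mu$ fixes $Y_v=x$ and makes the $Z_j$ independent, with each $Y_j$ having distribution $p$. Then

$$B(\mu)=F^{\otimes m},\qquad F=(K^x)^{-1}\mathrm{diag}(p).\tag{17}$$

**Lemma 2.** *Suppose that the class allows invertible matrices $K^x$ such that $B(\mu)$ is singular for some $m$ and some strictly positive $\mu$. Then the class is not correctable.*

*Proof.* We first produce $\mu$ in the class. The transition matrix from $Z_w$ to $Y_v$ can be made arbitrarily close to the identity, using invertible mechanisms and an independent $Z_v$ with positive distribution $\pi_v$.

- For a rule, take $T_w=e$, take $\pi_v$ near $[e]$, and take $a_v(x)$ near $[x]$. We may choose $L_{a_v(x)}$ invertible, because $\det L_a$ is a polynomial in $a$ that equals one at $[e]$.
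- For (16), let the two risks at node $w$ be near $0$ and $1$. Do the same for the two parent values at node $v$, and give $Z_v$ a small nonzero effect.

Applying the inverse transition matrix to $\mu$ gives a positive distribution $\pi_{wJ}$ for $(Z_w,Z_J)$ that produces $\mu$ exactly.

Give node $o$ any invertible mechanism and an independent residual with positive distribution $\pi_o$. The residuals other than $Z_i$ then have distribution $\pi=\pi_o\pi_v\pi_{wJ}$, where products now denote product measures. The corresponding responses have the positive distribution $P_0=\mathbf K\pi$.

Choose $\phi\ne0$ with $B(\mu)\phi=0$, and $\sigma\neq0$ with $\mathrm E\,\sigma(Y_o)=0$. Put

$$\Phi=\sigma(y_o)\phi(y_J),\qquad H=\mathbf K^{-1}(\Phi P_0).$$

By (6), summing $H$ over $z_o$ gives zero, since $\sigma$ has mean zero. Summing it over $(z_w,z_v)$ also gives zero, since $B(\mu)\phi=0$. Let $H_k(z_o,z_w,z_J)$ be the section of $H$ at $z_v=k$, and let $H_+=\sum_kH_k$. Each $H_k$ then sums to zero over $z_o$, and $H_+$ sums to zero over $z_w$.

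Now introduce four independent background variables:

- a symmetric sign $\xi$, acting on $w$ and $i$;
- a symmetric sign $\gamma$, acting on $v$ and $i$;
- a vector of independent symmetric signs $(\delta_k)$, acting on $v$ and $o$;
- a variable $V$, acting on $o$, $w$ and $J$, which consists of a fair coin and an independent draw $(\tilde Z_o,\tilde Z_w,Z_J)$ from $\pi_o\pi_{wJ}$.

None acts on both ends of an arrow, so there is no direct confounding.

Let $\pi_i$ be positive and let $\eta\ne0$ have total mass zero. Using private randomization, draw

$$Z_i\sim\pi_i+\varepsilon(\xi+\gamma)\eta,\qquad Z_v\sim\pi_v+\varepsilon\gamma\sum_k\delta_k([k]-\pi_v).$$

If the coin shows heads, put $Z_o=\tilde Z_o$ and draw

$$Z_w\sim\pi_{wJ}(\cdot\mid Z_J)+\varepsilon^2\xi\,\frac{H_+(Z_o,\cdot,Z_J)}{\pi_o(Z_o)\pi_J(Z_J)},$$

where $\pi_J$ is the margin of $\pi_{wJ}$. If it shows tails, put $Z_w=\tilde Z_w$ and draw

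$$Z_o\sim\pi_o+\varepsilon\sum_k\delta_k\frac{H_k(\cdot,Z_w,Z_J)}{\pi_{wJ}(Z_w,Z_J)}.$$

For small $\varepsilon>0$ these are probability distributions.

On averaging over the signs, every term with an unpaired sign vanishes. Given heads, the joint distribution of the residuals is $\pi_i\pi+\varepsilon^3\eta\,\pi_vH_+$. Given tails, it is $\pi_i\pi+\varepsilon^3\eta\,(H-\pi_vH_+)$. Overall it is $\pi_i\pi+\tfrac12\varepsilon^3\eta H$.

Generate $Y_i$ from $Z_i$ by an invertible matrix $K_i$ that ignores the parents. Then $q_i$ is constant in the parents, and the observed distribution is

$$\{K_i\pi_i+\tfrac12\varepsilon^3\,\Phi\,K_i\eta\}\,P_0.$$

For small $\varepsilon$, the factor in braces is a positive, nonconstant function of the parents of $i$. It can instead be taken as the mechanism of $Y_i$, with $Z_i=e$ for a rule or $b_i=0$ for (16). This gives the same observed distribution with a nonconstant $q_i$. ∎

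### 4.2 Reversible rules

*Proof of Theorem 3.* Sufficiency is Theorem 1. If the rule is reversible, there are $z\ne z'$ and $s,t$ with $s\circ z=z'$ and $t\circ z'=z$.

Reserve one value of $Y_v$ for $K^x=I$. Mass placed on this value adds an arbitrary nonnegative diagonal matrix to $B$. It is therefore enough to find, using the other values, a nonnegative $\mu$ for which $B(\mu)$ has a negative principal minor, say on the index set $\Omega$.

Indeed, a large diagonal addition outside $\Omega$ then makes the determinant negative, while a large addition to the whole diagonal makes it positive. Both signs persist when the two measures are perturbed to be strictly positive. Some convex combination of them has singular $B$, and Lemma 2 applies.

Suppose first that $s$ or $t$, say $s$, interchanges $z$ and $z'$. Take $m=1$ and $K=(1-\varepsilon)I+\varepsilon L_s$, with $1/2<\varepsilon<1$ chosen so that $K$ is invertible. The span of $[z]$ and $[z']$ is invariant, and

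$$K^{-1}(z\mid z)=\frac{1-\varepsilon}{1-2\varepsilon}<0.$$

With a positive residual distribution, (17) has a negative diagonal element.

Otherwise $s\circ z'\ne z$ and $t\circ z\ne z'$. Then $e,s,t$ are distinct, so two further values of $Y_v$ are available. Assign to them

$$K^1=(1-\varepsilon)I+\varepsilon L_s,\qquad K^2=(1-\varepsilon)I+\varepsilon L_t.$$

For small $\varepsilon>0$, both allow a uniform $p$ in (17). Call the resulting matrices $F_1$ and $F_2$. The submatrix of $F_k$ on $\{z,z'\}$, divided by $F_k(z,z)$, has the form

$$\begin{pmatrix}1&b_k\\c_k&d_k\end{pmatrix}.$$

Expanding the inverses shows that $c_1$ and $b_2$ equal $-\varepsilon+O(\varepsilon^2)$, that $b_1$ and $c_2$ are $O(\varepsilon^2)$, and that $d_k=1+O(\varepsilon)$. With bars denoting averages over $k=1,2$, fix $\varepsilon$ so small that

$$u=\bar d-\overline{bc}>0,\qquad r=\bar b\,\bar c-\overline{bc}=\varepsilon^2/4+O(\varepsilon^3)>0.$$

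Choose the weights so that $B=\tfrac12\sum_kF_k^{\otimes m}/F_k(z,z)^m$. Let $\Omega$ consist of $(z,\ldots,z)$ and the $m$ vectors obtained by changing one coordinate to $z'$. The submatrix on $\Omega$ is

$$\begin{pmatrix}1&\bar b\,\mathbf 1^{\mathrm T}\\ \bar c\,\mathbf 1&uI+\overline{bc}\,\mathbf 1\mathbf 1^{\mathrm T}\end{pmatrix}.$$

Its determinant is $u^{m-1}(u-mr)$, which is negative for large $m$. ∎

### 4.3 Link functions

*Proof of Theorem 4.* If $\log g$ is affine, the risk in (16) is a product $f(x)h(U_{(i)})$. Scale the factors so that $\max f=1$. Both are then probabilities, and Theorem 1 applies with multiplication on $\{0,1\}$. The case of $\log(1-g)$ follows by exchanging the two levels.

Suppose that neither function is affine. For $a>0$ smaller than the length of the domain of $g$, consider the curve

$$\Gamma_a=\{(g(b),g(a+b)): b\text{ and }a+b\text{ in the domain}\}.$$

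Give each node in $J$ the parent effects $0$ and $a$. By private randomization, its pair of risks at $Y_v=0,1$, for a given residual, can be any point in the convex hull of $\Gamma_a$. A segment of positive slope in this hull thus defines invertible matrices $K^0,K^1$, with the endpoints corresponding to the two residual values.

*A stationary odds ratio.* We claim that some such segment has an inner point $(p_0,p_1)$, with $p_0\ne p_1$, at which its slope $\kappa$ satisfies

$$\kappa=\frac{p_1(1-p_1)}{p_0(1-p_0)}.\tag{18}$$

This says that the log odds ratio is stationary along the segment.

If some $\Gamma_a$ is not straight, its convex hull has an interior and the claim is immediate. Otherwise each $\Gamma_a$ is an open segment above the diagonal, running from the side $p_0=0$ of the unit square to the side $p_1=1$. If, for some $a$, it ends at neither $(0,0)$ nor $(1,1)$, the log odds ratio tends to $+\infty$ at both ends. It then has an inner minimum, which gives the claim.

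In the remaining case each $\Gamma_a$ ends at exactly one of these two corners. The line containing $\Gamma_a$ varies continuously with $a$, so the corner is the same for all $a$. Either $g(a+b)/g(b)$ or $\{1-g(a+b)\}/\{1-g(b)\}$ is then free of $b$ for all $a$. By continuity, $\log g$ or $\log(1-g)$ is affine, contrary to assumption. This proves the claim.

*A rotation.* Form $F_0$ as in (17), from $K^0$ with risk $p_0$. Form $F_1$ from $K^1$ with a risk $r$ near $p_1$. Then

$$X=F_0^{-1}F_1=\mathrm{diag}(1-p_0,p_0)^{-1}\,K^0(K^1)^{-1}\,\mathrm{diag}(1-r,r).$$

The middle matrix maps a risk $p$ to $p_0+(p-p_1)/\kappa$. Put $\Delta=p_1-p_0\neq0$ and $u=(\mathrm{logit}\,r-\mathrm{logit}\,p_1)/2$. Substituting (18) shows that $X$ is a positive multiple of

$$\begin{pmatrix}1-\Delta&\Delta\\-\Delta&1+\Delta\end{pmatrix}\begin{pmatrix}e^{-u}&0\\0&e^{u}\end{pmatrix}.$$

This product has determinant one and half-trace $\cosh u+\Delta\sinh u$. For small $u$ of sign opposite to $\Delta$, the half-trace is below one. Thus, for every sufficiently small $\theta>0$, we can choose $r$ so that $X=X_\theta$ is similar to a positive multiple of the rotation through $\theta$. The risk, the multiple and the similarity can all be taken continuous in $\theta$.

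Take $m$ large, and let $\theta$ range over a short closed interval around $\pi/m$. Up to a positive factor, the eigenvalues of $X_\theta^{\otimes m}$ are $\exp(k\theta\sqrt{-1})$ for $k=m,m-2,\ldots,-m$. The values $k=\pm m$ each occur once, and this pair of eigenvalues stays separated from the others. On the corresponding real plane, in a continuous basis, $X_\theta^{\otimes m}$ is a positive multiple of the rotation through $m\theta$.

*A positive singular measure.* Let $\mu_0$ and $\mu_\theta$ be the measures giving $F_0^{\otimes m}$ and $F_1^{\otimes m}$, so that

$$B(\mu_0)^{-1}B(\mu_\theta)=X_\theta^{\otimes m}.$$

Add the same small multiple of the uniform measure to both. The spectral projection of a separated group of eigenvalues depends continuously on the matrix. The perturbed matrix therefore still has a real invariant plane. Its $2\times2$ restriction is continuous in $\theta$ and uniformly close to the previous one.

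This restriction has negative trace. The difference of its off-diagonal elements has opposite signs at the two ends of the interval, because $\sin m\theta$ does. For some $\theta$ the restriction is therefore symmetric, and it has a negative real eigenvalue, say $-1/\lambda$.

For the perturbed measures, $B(\mu_0+\lambda\mu_\theta)$ is singular and $\mu_0+\lambda\mu_\theta$ is strictly positive. Lemma 2 completes the proof. ∎

## 5 Discussion

The closest earlier results on exact recovery are those of Shpitser and Pearl (2006) for unrestricted relations and of Drton, Foygel and Sullivant (2011) for linear Gaussian ones. In both, graphs such as (3) have to be excluded. Theorems 1 and 2 exclude only double edges. Linear systems with non-Gaussian residuals have been treated by Wang and Drton (2023) and by Tramontano, Drton and Etesami (2024), under genericity conditions.

Combining separate contributions by a fixed rule is known as causal independence (Heckerman and Breese, 1996). Hyttinen, Eberhardt and Hoyer (2011) identify noisy-OR systems under arbitrary confounding from experiments in which each variable is randomized. They use a triangular matrix to recover the residual distribution once the effects are known, a special case of (6). Here triangularity determines the effects themselves, without experiments. The triangular representation behind Lemma 1 is standard; see Ayyer et al. (2015).

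Using the residuals of the parents as instruments is the idea underlying the linear corrections. Residuals of the form $Y/q$ appear in multiplicative structural mean models (Robins, 1994; Mullahy, 1997). Martinussen et al. (2017) use exponential weights, with an observed instrument, in survival models related to the additive hazards of Aalen (1989). The point of Theorems 1 and 2 is that no rank or completeness condition has to be assumed for these instruments. The use of paired random signs in Lemma 2 is in the spirit of the parity constructions of Shpitser and Pearl (2006) and the perturbations of Evans (2018).

Gail, Wieand and Piantadosi (1984) found that linear and exponential regressions are those in which omitting an independent covariate leaves a treatment effect unbiased. Theorem 4 shows that indirect confounding separates the two.

The results have three main limits. First, the arrows must be known, and the separation of observed and unobserved contributions in (4) or (11) is a substantive assumption. Second, Theorems 3 and 4 concern recovery at every positive distribution. Their counterexamples may need many parents, and they do not rule out recovery at almost all parameter values. Third, when there are double edges, some individual dependences remain recoverable, and we have not characterized which.

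## Appendix. A reversed relative risk and its correction

In graph (3), let $U_1,U_2,U_3$ be independent fair binary variables. Put $Y_4=1(U_1=U_2)$, and generate $Y_3$, $Y_2$ and $Y_1$ with respective risks

$$\frac{3U_2+U_3}{4},\qquad \frac{(1+Y_4)(1+U_3)}{4},\qquad\frac{(1+Y_2)(1+Y_3)(4-3U_1)}{20}.$$

Each parent doubles the risk of $Y_1$, and $q_1(y_2,y_3)=(1+y_2)(1+y_3)/8$. The expected counts among 2560 individuals are as follows.

| $y_2y_3y_4$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| Total | 420 | 220 | 380 | 260 | 200 | 440 | 120 | 520 |
| With $Y_1=1$ | 30 | 28 | 140 | 184 | 34 | 164 | 12 | 152 |

At $Y_2=0$, the observed relative risk for $Y_3$ is 5.16 given $Y_4=0$ and 2.95 ignoring $Y_4$. Given $Y_4=1$ it is 0.59, so that its direction is reversed.

The table gives $q_2(0)=3/8$ and $q_2(1)=3/4$, so the weights in (15) are in the ratio $2:1$. The corrected risks are

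$$q_1(1,0)=\frac{2\cdot28+164}{2\cdot220+440}=\frac14,\qquad q_1(1,1)=\frac{2\cdot184+152}{2\cdot260+520}=\frac12,$$

$$q_1(0,0)=\frac{30+34}{1280-4\cdot192}=\frac18,\qquad q_1(0,1)=\frac{140+12}{1280-2\cdot336}=\frac14.$$

They equal the generating risks, and return the relative risk of 2 for both parents.
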